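# Commute Times Characterize the Regret of Preference-Based Bandits with Correlated Noise and Lipschitz Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider preference-based bandits in which similar arms are compared more accurately than dissimilar ones. Arm $x$ beats $x'$ with probability $F\big((f(x)-f(x'))/\rho(x,x')\big)$, for a known smooth link $F$ and a known Hilbertian distance $\rho$. This covers the Bradley–Terry model and Gaussian random utility models with known covariance. For every compact arm set and every horizon $T\ge2$, we prove that the minimax regret over all $\rho$-Lipschitz mean rewards is of order $\sqrt{T\,\mathsf H_T}$. The constants depend only on the link and the Lipschitz constant. Here $\mathsf H_T$ is an optimized commute time of a random walk on $T$ arms, and no logarithmic factor is lost. The upper bound rests on a covering theorem for truncated Green functions that holds on every electrical network. For unit-variance Gaussian users, preferences are then never worse than one rating per user, up to a constant, and can be polynomially better. With smooth noise on the unit square, the optimal regret is $\Theta(\sqrt{T\log T})$ from preferences and $\Omega(T^{3/4})$ from ratings.

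## 1 Introduction

In a preference-based bandit, a learner shows two arms to a user and is told which one the user prefers. The usual argument for collecting such data is that people compare more reliably than they rate. Ben Yahmed, Abeille and Calauzènes (2026) analyze this problem under the Bradley–Terry (BT) model. They obtain guarantees on a par with those for reward feedback, and leave other observation models open.

The BT model cannot express the advantage that motivates comparisons, because it perturbs each arm by independent noise. A user who is unusually fond of one item tends to be fond of similar items too. This shared noise cancels in a comparison, but not in a rating. We determine how much the cancellation is worth. For Lipschitz mean rewards and any known Hilbertian noise geometry, we identify the minimax regret up to constants at every horizon.

## 2 Setting

**Notation.** We write $s\wedge t=\min(s,t)$ and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. A set is $\varepsilon$-separated if distinct points are at distance at least $\varepsilon$. Constants $C$ may change between lines.

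A *network* on a finite set $Z$ is a family of conductances $c_{xy}=c_{yx}\ge0$ whose positive edges form a connected graph. Its energy and effective resistance are
$$\mathcal E(u,v)=\sum_{\{x,y\}}c_{xy}\,(u(x)-u(y))(v(x)-v(y)),\qquad R_c(x,y)=\sup_u\frac{(u(x)-u(y))^2}{\|u\|_{\mathcal E}^2},$$
where $\|u\|_{\mathcal E}^2=\mathcal E(u,u)$. Given a root $o\in Z$, the *Green function* $G_a$ is defined by $G_a(o)=0$ and
$$\mathcal E(G_a,v)=v(a)-v(o)\quad\text{for all }v.\tag{1}$$
It satisfies $G_a(x)=G_x(a)$ and $0\le G_a\le G_a(a)=R_c(o,a)$. Standard facts about networks are taken from Lyons and Peres (2016).

**Problem formulation.** At each round $t\le T$, the learner selects $(x_t,x_t')\in\mathcal X^2$, possibly with $x_t=x'_t$, and observes a bit $y_t$. The horizon $T\ge2$ is known. The mean reward $f:\mathcal X\to\mathbb R$ is unknown.

**Assumption 1 (Noise geometry).** $\mathcal X$ is a known compact subset of a Hilbert space, with at least two points. Its distance is $\rho$.

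**Assumption 2 (Bounded signal-to-noise ratio).** For a known $S\ge1$, we have $|f(x)-f(x')|\le S\rho(x,x')$ for all $x,x'$.

**Observation model.** Given the past, and with the convention $0/0=0$,
$$\mathbb P(y_t=1)=F\!\left(\frac{f(x_t)-f(x_t')}{\rho(x_t,x_t')}\right).\tag{2}$$

**Assumption 3 (Link).** $F:\mathbb R\to(0,1)$ is known and $C^3$, with $F'>0$ and $F(-u)=1-F(u)$.

Two special cases are the main ones.

- *Bradley–Terry.* The arm set is finite, $\rho(x,x')=1$ for $x\ne x'$, and $F$ is the sigmoid. Assumption 2 then bounds the range of the rewards.
- *Gaussian users.* User $t$ has utility $r_t=f+\zeta_t$, where the $\zeta_t$ are independent copies of a centered Gaussian process, and reports whether $r_t(x_t)>r_t(x_t')$. Then $F$ is the normal distribution function and $\rho(x,x')=\|\zeta_1(x)-\zeta_1(x')\|_2$.

**Performance measure.** Let $\delta(x)=\max f-f(x)$. The regret is
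$$\mathcal R_T=\sum_{t=1}^T\frac{\delta(x_t)+\delta(x_t')}2 .$$
The minimax regret $\mathfrak R_T$ is the infimum over policies of $\sup_f\mathbb E\,\mathcal R_T$, where $f$ ranges over all functions satisfying Assumption 2.

## 3 Related Work and Contributions

**Dueling bandits.** With $K$ arms and BT feedback, the minimax regret has order $\sqrt{KT}$ (see Saha and Gaillard, 2022). Ben Yahmed et al. (2026) and Zhang et al. (2026) treat general reward classes through eluder dimensions. Sharma et al. (2026) treat Lipschitz rewards. None of these works exploits a noise level that decreases with the distance between the two arms.

**Correlated noise.** Model (2) goes back to Thurstone (1927). It is known in choice theory as the moderate utility model (Halff, 1976; He and Natenzon, 2024).

Noise cancellation is known to help when several numerical values are observed together. Examples include convex optimization (Agarwal, Dekel and Xiao, 2010) and best-arm identification (Saad, Blanchard and Verzelen, 2023). Cesa-Bianchi et al. (2017) use chaining with feedback richer than bandit feedback. The closest result we recall is by Eldowa et al. (2026), who obtain $\sqrt T$-type rates for Lipschitz losses in dimension at most two from numerical two-point feedback. We know of no earlier characterization up to constants for arbitrary geometries.

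**Effective resistance and experimental design.** Resistance controls estimation error on a fixed comparison graph (Hendrickx, Olshevsky and Saligrama, 2019). Minimizing it is a convex design problem (Ghosh, Boyd and Saberi, 2008), of the kind used by elimination methods for linear bandits (Fiez et al., 2019). Those methods pay $\sqrt{\log K}$ for a union bound.

A sharper uniform bound cannot remove this loss in general. With Gaussian noise the estimation error is a Gaussian free field, whose maximum is governed by the cover time (Ding, Lee and Peres, 2012). We show that an adaptive learner pays only for the commute time. For independent arms, the corresponding logarithm was removed by Even-Dar, Mannor and Mansour (2006) and by Audibert and Bubeck (2009).

**Main contributions.**

1. **A characterization (Theorem 1).** Under Assumptions 1–3, $\mathfrak R_T\asymp\sqrt{T\,\mathsf H_T}$, with constants depending only on $F$ and $S$.
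2. **A covering theorem for networks (Theorem 2).** Green functions truncated at or below their value at a fixed vertex have polynomial covering numbers, uniformly over networks. This gives an estimator whose error on adaptively chosen arms carries no logarithmic factor.
3. **Arbitrary bounded rewards on $K$ arms (Corollary 1).** Assumption 2 can be dropped at an additive cost logarithmic in $T$. Saturation of the link then plays no role.
4. **Preferences versus ratings (Section 6).** For unit-variance Gaussian users, preferences are at least as efficient as single ratings, up to a constant. For Hölder noise on a cube they are polynomially better, and we give the exact rates.

## 4 Learning Process

Replacing $(\rho,F)$ by $(S\rho,F(S\,\cdot))$ leaves the model unchanged. We therefore take $S=1$ when describing and analyzing the algorithm.

The first step removes the nonlinearity of the link with a Bernoulli factory. Unbiased estimation of gaps from comparisons is also used by Chayti et al. (2026).

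**Lemma 1 (Probes).** By repeating the duel $(x,y)$ a random number of times, with mean at most a constant $C_F$, the learner can produce a variable in $\{\pm2\rho(x,y)\}$ with mean $f(x)-f(y)$.

We call this operation a *probe*. A *design* on a finite set $Z\subset\mathcal X$ is a family of integers $n_{xy}\ge0$ such that $c_{xy}=n_{xy}/\rho(x,y)^2$ is a network. Its *degrees* are $n(x)=\sum_yn_{xy}$ and its *size* is $\sum_xn(x)$. It has *precision* $\varepsilon$ if $\max_{x,y}R_c(x,y)\le\varepsilon^2$.

Fix a design and a root $o$. For $m\ge0$, the *tier-$m$ datum* $\widehat\Delta^m_{xy}$ of an edge is the average of $4^mn_{xy}$ fresh probes. Put
$$L_m(u)=\sum_{\{x,y\}}c_{xy}\,(u(x)-u(y))\,\widehat\Delta^m_{xy},$$
an unbiased estimate of $\mathcal E(u,f)$. Each vertex has a level $\ell(x)$, initially $0$. The learner holds the data of tiers $0,\dots,\ell(x)$ on every edge at $x$.

**The estimator.** For $a\in Z$ and $m\ge1$, let $x_m(a)$ maximize $G_a$ among vertices of level less than $m$. Set $t_0=0$ and $t_m=G_a(x_m(a))$, and define
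$$U(a)=\sum_{m\ge0}L_m\big(G_a\wedge t_{m+1}-G_a\wedge t_m\big).\tag{3}$$
The sequence $t_m$ is nondecreasing and eventually equals $G_a(a)$, so the slices in (3) sum to $G_a$. By (1), $U(a)$ therefore estimates $f(a)-f(o)$. The $m$-th slice vanishes at every vertex of level less than $m$, so (3) uses only available data.

**Audits.** Keep a counter for each pair $(x,m)$ with $x\neq o$ and $m\ge1$. To *audit* $a$, increment the counter of $(x_m(a),m)$ for every $m\ge1$ with $x_m(a)\ne o$. When the counter of $(x,m)$ reaches $64^mn(x)$, raise $\ell(x)$ to at least $m$ and collect the missing data. The root stays at level $0$.

**Lemma 2 (On-policy error).** Take a design of precision $\varepsilon$ and size at most $N$, and audit $N$ adaptively chosen arms $a_1,\dots,a_N$. Let $e_i(a)$ be the value of $U(a)-f(a)+f(o)$ just before audit $i$. For a universal constant $C$:

1. For each fixed $a$, $\big\|\max_i|e_i(a)|\big\|_8\le C\varepsilon$.
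2. $\frac1N\sum_{i=1}^N\mathbb E|e_i(a_i)|^8\le(C\varepsilon)^8$.
3. The expected regret of all the probes is at most $3C_F\sqrt{N\sum_xn(x)\delta(x)^2}$.

Part 2 does not depend on the number of arms, even when the audited arms are chosen for their large estimates.

## 5 Algorithm and Main Results

**Commute complexity.** The *cost* of a network is $|c|=\sum_{\{x,y\}}c_{xy}\,\rho(x,y)^2$.

**Definition 1.** For finite $Z\subset\mathcal X$, let
$$\mathsf H(Z)=\inf_c\ |c|\,\max_{x,y\in Z}R_c(x,y),\qquad \mathsf H_T=\sup_{Z\subset\mathcal X,\ |Z|\le T}\mathsf H(Z).$$

Consider the random walk with conductances $c$, where a step from $x$ to $y$ takes time $\rho(x,y)^2$. Its expected round-trip time between $x$ and $y$ is $2|c|R_c(x,y)$ (Chandra et al., 1989). Thus $2\mathsf H(Z)$ is the best worst-case commute time of a reversible walk on $Z$.

**Lemma 3.**

1. If $Z\subset Z'$, then $\mathsf H(Z)\le\mathsf H(Z')$.
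2. If $Z$ is $\varepsilon$-separated, then $(|Z|-1)\varepsilon^2\le\mathsf H(Z)\le(|Z|-1)\operatorname{diam}(Z)^2$. In particular, $\operatorname{diam}(\mathcal X)^2\le\mathsf H_T$.
3. If $\varepsilon\ge2\sqrt{\mathsf H_T/T}$, every $\varepsilon$-separated set has a design of precision $\varepsilon$ and size at most $44\,\mathsf H_T/\varepsilon^2$.

For $j\ge0$, set
$$\varepsilon_j=2^{j+1}\sqrt{\mathsf H_T/T},\qquad N_j=\lceil44\,\mathsf H_T/\varepsilon_j^2\rceil .$$
Let $J\ge1$ be the least index with $\varepsilon_J\ge\sqrt{\mathsf H_T}$. For each finite nonempty $A$, fix a design $\mathrm{Des}_j(A)$ given by Lemma 3(3) on a maximal $\varepsilon_j$-separated subset of $A$.

> **AUREL (AUdited Resistance ELimination)**
>
> Let $A_J$ be a maximal $\varepsilon_0$-separated subset of $\mathcal X$. For $j=J,\dots,1$:
>
> 1. Start the estimator (3) on $\mathrm{Des}_j(A_j)$ with fresh data. Estimate and audit each arm of $A_j$ through a fixed nearest vertex of the design.
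> 2. For $i=1,\dots,N_j$:
>    - Let $b_i$ maximize $U$ on $A_j$, and let $B_i=\{a\in A_j:U(a)\ge U(b_i)-2^{j/2}\varepsilon_j\}$.
>    - Draw $a_i$ with probability proportional to its degree in $\mathrm{Des}_{j-1}(B_i)$. If that design has no edge, take $a_i=b_i$.
>    - Audit $a_i$ or $b_i$, chosen by a fair coin.
> 3. Draw $I$ uniformly from $\{1,\dots,N_j\}$ and set $A_{j-1}=B_I$.
>
> After the last phase, play $(b_I,b_I)$. Stop whenever round $T$ is reached.

**Theoretical guarantees.**

**Theorem 1.** Under Assumptions 1–3, there are $c,C>0$ depending only on $F$ and $S$ such that, for every $T\ge2$,
$$c\sqrt{T\,\mathsf H_T}\ \le\ \mathfrak R_T\ \le\ C\sqrt{T\,\mathsf H_T}.$$
AUREL attains the upper bound. For Gaussian users, the lower bound holds even if the learner observes the real number $r_t(x_t)-r_t(x_t')$.

So the sign of a utility difference is as useful as its value, up to a constant. The constant $C$ grows with $S$ because the link saturates. On a finite arm set this dependence can be removed.

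**Corollary 1.** Let $|\mathcal X|=K$, keep Assumptions 1 and 3, and let $f:\mathcal X\to[-B,B]$ be arbitrary. The minimax regret over this class is at most
$$C\Big(\sqrt{T\,\mathsf H(\mathcal X)}+BK^2\log(KT)\Big).$$
It is at least $c\sqrt{T\,\mathsf H(\mathcal X)}$ when $T\ge\max\{K,\mathsf H(\mathcal X)/B^2\}$. Both constants depend only on $F$.

**Idea of proof.** The difficulty is Lemma 2(2). The noise in $L_0(G_a)$ has order $\varepsilon$ for each $a$, but its maximum over $a$ can be much larger. The next result shows that the noise in a slice of (3) can be charged to a single vertex.

**Theorem 2.** Take any rooted network with $G_a(a)\le1$ for all $a\in Z$. For $x\in Z$, let
$$\mathcal U_x=\{G_a\wedge t:\ a\in Z,\ 0\le t\le G_a(x)\}.$$
For every $\eta=1/k$ with integer $k\ge3$, the family $\mathcal U_x$ is covered by at most $18\eta^{-11}$ sets of $\|\cdot\|_{\mathcal E}$-diameter at most $6\sqrt\eta$.

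Chaining bounds the tier-$m$ noise over all of $\mathcal U_x$ by a variable of order $2^{-m}\varepsilon$. The counters limit how often each vertex can be charged, which gives Lemma 2(2). AUREL audits $b_i$ to avoid discarding the best arm, and audits $a_i$ so that the next design consists mostly of good arms. The lower bound comes from the dual of Definition 1.

## 6 Instantiation to Familiar Noise Models

**Bradley–Terry.** Lemma 3(2) gives $\mathsf H_T=\min(K,T)-1$. Theorem 1 then recovers the rate $\min\{\sqrt{KT},T\}$.

**Gaussian users.** Suppose every $\zeta_t(x)$ has variance one. Let $\mathfrak R_T^{\rm rew}$ be the minimax regret, over the same class, of the classical learner who plays one arm per user and observes $r_t(x_t)$.

**Proposition 1.** For every such model satisfying Assumption 1, $\mathfrak R_T\le C\,\mathfrak R_T^{\rm rew}$, where $C$ depends only on $S$.

**Kernel noise.** Now let the arms be $[0,1]^d$, with $\rho(x,x')\asymp|x-x'|^\alpha$ for some $\alpha\in(0,1]$. The squared exponential covariance gives $\alpha=1$, and the Ornstein–Uhlenbeck covariance gives $\alpha=1/2$.

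**Proposition 2.** Up to constants independent of $T$:

| Regime | $\mathsf H_T$ | Preferences (exact order) | Ratings (lower bound) |
|---|---|---|---|
| $d<2\alpha$ | $1$ | $\sqrt T$ | $T^{1-\alpha/(d+2\alpha)}$ |
| $d=2,\ \alpha=1$ | $\log T$ | $\sqrt{T\log T}$ | $T^{3/4}$ |
| $d=1,\ \alpha=\tfrac12$ | $\log^2T$ | $\sqrt T\,\log T$ | $T^{3/4}$ |
| $d>2\alpha$ | $T^{1-2\alpha/d}$ | $T^{1-\alpha/d}$ | $T^{1-\alpha/(d+2\alpha)}$ |

Preferences win by a power of $T$ in every row. The two middle geometries both have covering numbers of order $\varepsilon^{-2}$, yet their regrets differ. Covering numbers therefore do not determine the complexity of preference feedback.

## Conclusion and Future Work

When comparison noise depends on the pair, an optimized commute time determines the minimax regret for Lipschitz rewards. Preferences match ratings under independent noise and can be polynomially better under correlated noise.

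The results need a known link and a known geometry. The upper bound applies to every subclass of Lipschitz functions, but it need not be tight for small ones such as linear classes. Combining commute complexity with eluder-type dimensions, and adapting to an unknown geometry, remain open.

## References

- Agarwal, Dekel, Xiao (2010). Optimal algorithms for online convex optimization with multi-point bandit feedback. *COLT*.
- Audibert, Bubeck (2009). Minimax policies for adversarial and stochastic bandits. *COLT*.
- Batson, Spielman, Srivastava (2012). Twice-Ramanujan sparsifiers. *SIAM J. Comput.*
- Ben Yahmed, Abeille, Calauzènes (2026). On the complexity of preference-based bandits. arXiv:2609.39351.
- Cesa-Bianchi, Gaillard, Gentile, Gerchinovitz (2017). Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*.
- Chandra, Raghavan, Ruzzo, Smolensky, Tiwari (1989). The electrical resistance of a graph captures its commute and cover times. *STOC*.
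- Chayti, El Bakkali, Saadi (2026). Nonsmooth nonconvex optimization from noisy comparisons. arXiv:2602.05622.
- Ding, Lee, Peres (2012). Cover times, blanket times, and majorizing measures. *Ann. of Math.*
- Eldowa et al. (2026). Leveraging similarities in multi-armed bandits. Preprint, cited from memory.
- Even-Dar, Mannor, Mansour (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *JMLR*.
- Fiez, Jain, Jamieson, Ratliff (2019). Sequential experimental design for transductive linear bandits. *NeurIPS*.
- Ghosh, Boyd, Saberi (2008). Minimizing effective resistance of a graph. *SIAM Review*.
- Halff (1976). Choice theories for differentially comparable alternatives. *J. Math. Psych.*
- He, Natenzon (2024). Moderate utility. *AER: Insights*.
- Hendrickx, Olshevsky, Saligrama (2019). Graph resistance and learning from pairwise comparisons. *ICML*.
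- Holtz, Nazarov, Peres (2011). New coins from old, smoothly. *Constr. Approx.*
- Kleinberg, Slivkins, Upfal (2008). Multi-armed bandits in metric spaces. *STOC*.
- Lee, Oveis Gharan, Trevisan (2014). Multiway spectral partitioning and higher-order Cheeger inequalities. *JACM*.
- Lyons, Peres (2016). *Probability on Trees and Networks*.
- Saad, Blanchard, Verzelen (2023). Covariance-adaptive best arm identification. *NeurIPS*.
- Saha, Gaillard (2022). Versatile dueling bandits. *ICML*.
- Sharma, Jain, Aggarwal, Ghalme (2026). Lipschitz dueling bandits over continuous action spaces. arXiv:2604.00523.
- Thurstone (1927). A law of comparative judgment. *Psych. Review*.
- Vershynin (2018). *High-Dimensional Probability*.
- Zhang, Li, Di, Zhang, Gu (2026). Saturation-insensitive dueling bandits with general function approximation. arXiv:2609.33011.

# Appendices

## A Covering Truncated Green Functions

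### A.1 Preliminaries

For a set $D\ni o$, let $G^D_a$ be the Green function killed on $D$. Let $\omega^D_a$ be the law of the first vertex of $D$ visited by the walk started at $a$. The function $G_a^D$ vanishes on $D$, satisfies $G^D_a(x)=G^D_x(a)$, and obeys
$$\mathcal E(G^D_a,v)=v(a)-\omega^D_a(v)\quad\text{for all }v.\tag{4}$$

For $0\le s\le t$, the function $v=G_a\wedge t-G_a\wedge s$ is a nondecreasing $1$-Lipschitz function of $G_a$. Comparing edge by edge,
$$\|G_a\wedge t-G_a\wedge s\|_{\mathcal E}^2\le\mathcal E(v,G_a)=v(a)\le t-s.\tag{5}$$

The next lemma uses disjointly supported bumps, a device familiar from spectral partitioning (Lee, Oveis Gharan and Trevisan, 2014).

**Lemma 4.** Let $\Phi$ map the vertices of a network into a Hilbert space, with $\sum_{\{y,z\}}c_{yz}\|\Phi(y)-\Phi(z)\|^2\le1$. Suppose $R_c(o,a_i)\le1$ for $i\le M$, and $\|\Phi(a_i)-\Phi(a_k)\|>\tau$ for $i\ne k$. Then $M\le1+8/\tau^2$.

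*Proof.* The functions $h_i(z)=(\tau/2-\|\Phi(z)-\Phi(a_i)\|)_+$ have disjoint supports. At most two of them change along any edge, each by at most the increment of $\Phi$. Hence $\sum_i\|h_i\|_{\mathcal E}^2\le2$. All but at most one vanish at $o$. Each of those has $h_i(a_i)=\tau/2$, and so has energy at least $\tau^2/4$. ∎

### A.2 Proof of Theorem 2

Since $\mathcal U_o=\{0\}$, assume $x\ne o$. Put $\tau=\eta^5$.

**Step 1: subdivision.** Split each edge into finitely many edges in series, keeping its total resistance. Each $G_a$ with $a\in Z$ extends by linear interpolation. Choose the new vertices so that, for every $a\in Z$ and every multiple $s$ of $\tau$, no edge joins $\{G_a>s\}$ to $\{G_a<s\}$.

Restricting a function to $Z$ does not increase its energy. It therefore suffices to work in the subdivided network. We use the bound $G_a(a)\le1$ only for original vertices.

**Step 2: classes of vertices.** Consider all finite paths $\gamma$ from $x$ to $x$ that avoid $o$, including the trivial path. Let $\mu(\gamma)$ be the probability that the walk from $x$ begins with $\gamma$, divided by $\sum_yc_{xy}$. Counting visits to $x$ gives
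$$\mu\{\gamma:\gamma\text{ avoids }D\}=G^D_x(x)\qquad(D\ni o).\tag{6}$$
In particular, $\mu$ has total mass at most $1$. Define
$$\Phi_\gamma(a)=\min_{z\in\gamma}G_z(a).$$

As a minimum of superharmonic functions, $\Phi_\gamma$ is superharmonic off $o$. So $\mathcal E(\Phi_\gamma,v)\ge0$ whenever $v\ge0$ and $v(o)=0$. Taking $v=G_x-\Phi_\gamma$ gives
$$\|\Phi_\gamma\|_{\mathcal E}^2\le\mathcal E(\Phi_\gamma,G_x)=\Phi_\gamma(x)\le1 .$$

Lemma 4 thus applies to the map $a\mapsto(\Phi_\gamma(a))_\gamma\in L^2(\mu)$. A maximal packing splits $Z$ into at most $1+8/\tau^2$ classes, each of diameter at most $2\tau$ in $L^2(\mu)$. For $a,b$ in the same class, Cauchy–Schwarz gives
$$\int|\Phi_\gamma(a)-\Phi_\gamma(b)|\,d\mu(\gamma)\le2\tau.\tag{7}$$

**Step 3: a common level.** Take $a,b$ in one class, and a multiple $t$ of $\eta$ with $2\eta\le t\le\min\{G_a(x),G_b(x)\}$. The interval $[t-2\eta,t-\eta)$ contains $\eta^{-4}$ multiples $s$ of $\tau$. For such an $s$, put $D_a=\{G_a\le s\}$ and $D_b=\{G_b\le s\}$.

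A path avoids $D_a$ exactly when $\Phi_\gamma(a)>s$. So it avoids exactly one of $D_a,D_b$ for at most $1+|\Phi_\gamma(a)-\Phi_\gamma(b)|/\tau$ values of $s$. By (7), we can fix an $s$ for which these paths have mass at most $3\eta^4$.

Let $g_a=G_x^{D_a}$, $g_b=G_x^{D_b}$ and $g=G_x^{D_a\cup D_b}$. By (4), $\|g_a-g\|^2_{\mathcal E}=g_a(x)-g(x)$, and likewise for $b$. With (6), this yields
$$\|g_a-g_b\|_{\mathcal E}^2\le2\big(g_a(x)+g_b(x)-2g(x)\big)\le6\eta^4\le(3\eta^2)^2.\tag{8}$$

**Step 4: from $g_a$ to $G_a$.** Write $G_a=u_a+w_a$, with $u_a=G_a\wedge s$ and $w_a=(G_a-s)_+$, and likewise for $b$. By Step 1, $w_a=G_a^{D_a}$, and the measure $\omega:=\omega_a^{D_a}$ is supported on $\{G_a=s\}$.

By (1) and (4), $\mathcal E(u_a,v)=\omega(v)$ whenever $v(o)=0$. Consequently
$$\|u_a\|_{\mathcal E}^2=\|u_b\|_{\mathcal E}^2=s,\qquad \mathcal E(u_a,u_b)=\mathcal E(u_a,G_b)-\mathcal E(u_a,w_b)=u_a(b)-\omega(w_b).$$

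Symmetry gives $g_b(b)=w_b(x)>\eta$. By (1) and (8), $|g_a(b)-g_b(b)|\le3\eta^2\le\eta$. Hence $g_a(b)>0$, so $b\notin D_a$ and $u_a(b)=s$. It follows that
$$\|u_a-u_b\|_{\mathcal E}^2=2\,\omega(w_b).$$

The walk from $x$ hits $a$ before $D_a$ with probability $w_a(x)/w_a(a)\ge\eta$. The strong Markov property then gives $\omega_x^{D_a}\ge\eta\,\omega$. Since $w_b$ is nonnegative and vanishes on $D_b$, (4) and (8) give
$$\eta\,\omega(w_b)\le\omega_x^{D_a}(w_b)=w_b(x)-\mathcal E(g_a,w_b)=\mathcal E(g_b-g_a,w_b)\le3\eta^2 .$$
The last step uses $\|w_b\|_{\mathcal E}^2=w_b(b)\le1$. Therefore $\|u_a-u_b\|^2_{\mathcal E}\le6\eta$.

**Step 5: counting.** Group the functions $G_a\wedge t'\in\mathcal U_x$ by the class of $a$ and by $t=\eta\lfloor t'/\eta\rfloor$. There are at most $(1+8\eta^{-10})(1+\eta^{-1})\le18\eta^{-11}$ groups.

If $t<2\eta$, every member of the group has norm at most $\sqrt{2\eta}$ by (5). Otherwise, (5) and Step 4 bound the distance between two members by $2\sqrt{3\eta}+\sqrt{6\eta}\le6\sqrt\eta$. ∎

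## B Bounding the On-Policy Error

### B.1 Proof of Lemma 1

We use the following theorem of Holtz, Nazarov and Peres (2011). Let $g:[0,1]\to(0,1)$ be of Hölder class $C^\beta$, with $\beta>0$ not an integer. Then a coin of bias $g(q)$ can be simulated from a fair coin and $M$ tosses of a coin of unknown bias $q$, where $\mathbb P(M>n)\le Cn^{-\beta/2}$ uniformly in $q$.

Using a smooth cutoff, extend $g(q)=\frac12+\frac14F^{-1}(q)$ from $[F(-1),F(1)]$ to a $C^3$ map $[0,1]\to(0,1)$. With $\beta=5/2$, the mean of $M$ is uniformly bounded. Output $2\rho(x,y)$ on heads and $-2\rho(x,y)$ on tails. ∎

### B.2 Proof of Lemma 2

We may draw the data of all tiers in advance and reveal each datum when it is collected. Put $\xi_m(u)=L_m(u)-\mathcal E(u,f)$. This is linear in $u$. By Hoeffding's lemma it is sub-Gaussian with variance proxy
$$\sum_{\{x,y\}:\,n_{xy}>0}c_{xy}^2(u(x)-u(y))^2\,\frac{4\rho(x,y)^2}{4^mn_{xy}}=4^{1-m}\|u\|_{\mathcal E}^2 .$$

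Let $W_m(x)=\sup_{u\in\mathcal U_x}|\xi_m(u)|$. Dudley's inequality (Vershynin, 2018, §8.1) bounds the $L^8$ norm of the supremum of a sub-Gaussian process that vanishes at one index. The bound is a constant times its diameter plus $\int\sqrt{\log\mathcal N(r)}\,dr$, where $\mathcal N$ is the covering number.

Theorem 2 applies after multiplying the conductances by $\varepsilon^2$, and its entropy integral is a universal constant. Hence
$$\|W_m(x)\|_8\le C\,2^{-m}\varepsilon,\qquad W_m(o)=0.\tag{9}$$

**Part 1.** By (1) and (3),
$$e_i(a)=\sum_{m\ge0}\xi_m(G_a\wedge t_{m+1}-G_a\wedge t_m).$$
All these truncations lie in $\mathcal U_a$. So $|e_i(a)|\le2\sum_mW_m(a)$ for every $i$, and (9) concludes.

**Part 2.** Let $x_{m,i}$ be the vertex $x_m(a_i)$ at audit $i$. Both truncations in the $m$-th slice belong to $\mathcal U_{x_{m+1,i}}$. Thus
$$|e_i(a_i)|\le2\sum_{m\ge0}W_m(x_{m+1,i}).$$

A vertex $x\ne o$ equals $x_{m+1,i}$ for at most $64^{m+1}n(x)$ indices $i$, since its level is then at least $m+1$. So, on every outcome,
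$$\sum_iW_m(x_{m+1,i})^8\le64^{m+1}\sum_xn(x)W_m(x)^8 .$$
Minkowski's inequality and (9) give
$$\Big(\mathbb E\sum_i|e_i(a_i)|^8\Big)^{1/8}\le2C\varepsilon N^{1/8}\sum_{m\ge0}64^{(m+1)/8}\,2^{-m}.$$
The series converges because $64^{1/8}<2$.

**Part 3.** Give a probe of $\{x,y\}$ the weight $\bar\delta_{xy}=(\delta(x)+\delta(y))/2$. Given the past, its expected regret is at most $C_F\bar\delta_{xy}$. Put $Q=\sum_xn(x)\delta(x)^2$, so that $\sum_x\sum_yn_{xy}\bar\delta_{xy}^2\le Q$.

By Cauchy–Schwarz, tier $0$ has total weight at most $\sqrt{NQ}$. For $m\ge1$, let $O_m$ be the set of vertices whose $m$-th counter fills. There are $N$ audits, so $\sum_{x\in O_m}n(x)\le64^{-m}N$. Filling that counter triggers at most $2\cdot4^mn_{xy}$ probes on each edge at $x$. The total weight of these probes is at most
$$2\cdot4^m\sum_{x\in O_m}\sum_yn_{xy}\bar\delta_{xy}\le2\cdot4^m\sqrt{64^{-m}NQ}=2^{1-m}\sqrt{NQ}.$$
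Summing over tiers gives total weight at most $3\sqrt{NQ}$. ∎

## C AUREL Performance

### C.1 Proof of Lemma 3

Let $\phi_1,\phi_2,\dots$ be the coordinates of the arms in an orthonormal basis of their span. Then
$$|c|=\sum_k\|\phi_k\|_{\mathcal E}^2 .\tag{10}$$

**Part 1.** The Schur complement of a network on $Z'$ is a network on $Z$. Its energy at $u$ is the least energy of an extension of $u$ to $Z'$. It has the same resistances on $Z$, and by (10) its cost is no larger.

**Part 2.** Foster's identity $\sum c_{xy}R_c(x,y)=|Z|-1$ gives the lower bound. The complete graph with unit conductances has $R_c=2/|Z|$, which gives the upper bound. Two-point sets give the claim about the diameter.

**Part 3.** By Part 2, an $\varepsilon$-separated set of $T$ points would have complexity at least $(T-1)\varepsilon^2\ge2\mathsf H_T$, which is impossible. So $|Z|<T$ and $|Z|-1\le\mathsf H_T/\varepsilon^2$.

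Choose a network on $Z$ with resistances at most $\varepsilon^2$ and cost at most $2\mathsf H_T/\varepsilon^2$. By Batson, Spielman and Srivastava (2012), there is a network $c'$ with at most $4(|Z|-1)$ edges whose energy lies between $1$ and $9$ times the original. Its resistances are no larger, and by (10) its cost is at most $18\mathsf H_T/\varepsilon^2$.

Set $n_{xy}=\lceil c'_{xy}\rho(x,y)^2\rceil$. Rounding up only lowers resistances, and $\sum_{\{x,y\}}n_{xy}\le22\mathsf H_T/\varepsilon^2$. The size is twice this sum. ∎

### C.2 Upper bound in Theorem 1

Gaps are nonnegative. We may therefore let every phase finish, and then charge $T$ further rounds to the final arm. Write $\mathsf H=\mathsf H_T$. Since $\varepsilon_j\le3\sqrt{\mathsf H}$ for $j\le J$, we have $N_j\le C\mathsf H/\varepsilon_j^2$.

**Step 1: errors in one phase.** Condition on the history before phase $j$, and let $a^\star$ be a best arm of $A_j$. Extend the errors $e_i$ to all of $A_j$. Passing to a nearest vertex adds at most $\varepsilon_j$ to an error.

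The audited arm is chosen by a fair coin, and $I$ is uniform. So Lemma 2 gives
$$\|e_I(a^\star)\|_8+\|e_I(b_I)\|_8+\|e_I(a_I)\|_8\le C\varepsilon_j .\tag{11}$$

**Step 2: a good arm survives.** Let $\lambda_j=\min_{A_j}\delta$ and $M=|e_I(a^\star)|+|e_I(b_I)|$. At step $I$, the arm $b_I$ maximizes $U$ on $A_j$, while $a^\star$ maximizes $f$. Hence
$$U(b_I)-U(a^\star)\le M,\qquad f(a^\star)-f(b_I)\le M.\tag{12}$$

If $M\le2^{j/2}\varepsilon_j$, then $a^\star\in A_{j-1}$. In every case $b_I\in A_{j-1}$. Therefore
$$0\le\lambda_{j-1}-\lambda_j\le M\,\mathbf 1\{M>2^{j/2}\varepsilon_j\}\le\frac{M^4}{(2^{j/2}\varepsilon_j)^3}.$$
By (11), $\|\lambda_{j-1}-\lambda_j\|_2\le C2^{-3j/2}\varepsilon_j=C2^{-j/2}\varepsilon_0$. Since $\lambda_J\le\varepsilon_0$, summing gives
$$\|\lambda_j\|_2\le C\varepsilon_0\quad\text{for all }j.\tag{13}$$

**Step 3: the next design has small gaps.** Because $a_I\in B_I$,
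$$\delta(a_I)\le\lambda_j+2^{j/2}\varepsilon_j+|e_I(a^\star)|+|e_I(a_I)|.$$
By (11) and (13), $\mathbb E\,\delta(a_I)^2\le C2^j\varepsilon_j^2$.

Let $Q_j=\sum_xn(x)\delta(x)^2$ for the design used in phase $j$. The arm $a_I$ is drawn from the degrees of the next design. So $\mathbb EQ_{j-1}\le N_{j-1}\,\mathbb E\,\delta(a_I)^2$. For the first phase, $Q_J\le N_J\varepsilon_J^2$, since all gaps are at most $\sqrt{\mathsf H}$. Hence
$$\mathbb EQ_j\le CN_j\,2^j\varepsilon_j^2\quad\text{for all }j.$$

**Step 4: summation.** By Lemma 2(3) and Jensen's inequality, phase $j$ has expected regret at most
$$C\,C_F\,N_j\,2^{j/2}\varepsilon_j\le C\,C_F\,2^{-j/2}\sqrt{T\mathsf H}.$$
This is summable over $j$. By (11)–(13), the final arm has expected gap at most $C\varepsilon_0$, and so contributes at most $C\sqrt{T\mathsf H}$. ∎

## D Lower Bound and Bounded Rewards

### D.1 Lower bound in Theorem 1

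Fix $Z\subset\mathcal X$ with $2\le|Z|\le T$, and a root $o\in Z$.

**Step 1: a dual certificate.** Minimize $\max_aR_c(o,a)$ over the compact set $\{c\ge0:|c|=1\}$, with value $+\infty$ when the graph is disconnected. By lower semicontinuity, a network $c$ attains the minimum $\Lambda$. Resistance is a metric, so $\mathsf H(Z)/2\le\Lambda\le\mathsf H(Z)$.

Near $c$, each $R_c(o,a)$ is smooth, with derivative $-(G_a(x)-G_a(y))^2$ in $c_{xy}$. Its derivative in the direction $c$ is $-R_c(o,a)$. First-order optimality and the minimax theorem give a distribution $p$ on $\{a:G_a(a)=\Lambda\}$ such that
$$\sum_ap_a\sum_{\{x,y\}}c'_{xy}(G_a(x)-G_a(y))^2\le\Lambda\quad\text{for all }c'\ge0\text{ with }|c'|=1 .$$
Taking $c'$ supported on one edge,
$$\sum_ap_a(G_a(x)-G_a(y))^2\le\Lambda\,\rho(x,y)^2 .\tag{14}$$

So $x\mapsto(\sqrt{p_a}\,G_a(x))_a$ is $\sqrt\Lambda$-Lipschitz on $Z$. By Kirszbraun's theorem, a Lipschitz map between subsets of Hilbert spaces extends with the same constant. We may thus extend each $G_a$ with $p_a>0$ to $\mathcal X$, keeping (14).

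**Step 2: a hard function.** For $\beta\in(0,1/2]$, let $f_a=\beta G_a/\sqrt{\Lambda T}$. Call $a$ *heavy* if $p_a\ge1/(2T)$. Since $|Z|\le T$, heavy indices have total mass at least $1/2$. By (14), each heavy $f_a$ is $1$-Lipschitz, so $\pm f_a$ satisfy Assumption 2.

Fix a policy, and let $\mathbb P_0$ be the law of its history when $f=0$. Averaging (14) over its duels shows that some heavy $a$ satisfies
$$\mathbb E_0\sum_{t=1}^T\left(\frac{f_a(x_t)-f_a(x'_t)}{\rho(x_t,x'_t)}\right)^2\le2\beta^2 .$$

**Step 3: testing.** For $|u|\le1$, the Kullback–Leibler divergence between coins of bias $1/2$ and $F(u)$ is at most $C_F'u^2$. For an observed Gaussian difference it equals $u^2/2$. By the chain rule and Pinsker's inequality, a choice of $\beta$ depending only on $F$ puts both $\mathbb P_{f_a}$ and $\mathbb P_{-f_a}$ within total variation $1/4$ of $\mathbb P_0$.

On every history, the regrets for $f_a$ and $-f_a$ are nonnegative and sum to
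$$V=T(\max f_a-\min f_a)\ge T\big(f_a(a)-f_a(o)\big)=\beta\sqrt{\Lambda T}.$$
Their expectations under their own laws therefore sum to at least $V/2$. One of them is at least $\frac\beta4\sqrt{T\mathsf H(Z)/2}$. Taking the supremum over $Z$ concludes. ∎

### D.2 Proof of Corollary 1

For the lower bound, take $Z=\mathcal X$ above. Then $|f_a|\le\beta\sqrt{\Lambda/T}\le B$.

For the upper bound, first duel every pair $\lceil C\log(KT)\rceil$ times. Discard each arm whose empirical winning rate against some arm is below $F(-1/2)$. This costs $O(BK^2\log(KT))$.

By Hoeffding's inequality, for $C$ depending only on $F$, two things hold with probability at least $1-1/T$. A best arm survives, and all survivors satisfy $|f(x)-f(y)|\le\rho(x,y)$. Run AUREL on the survivors with $S=1$, and apply Lemma 3(1). If one arm survives, play it; if none does, play any arm. The failure event adds at most $2B$. ∎

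## E Instantiation to Familiar Noise Models

### E.1 Proof of Proposition 1

We first recall the standard lower bound for ratings (cf. Kleinberg, Slivkins and Upfal, 2008). If $\mathcal X$ contains $K\ge2$ points that are $\varepsilon$-separated, then
$$\mathfrak R_T^{\rm rew}\ge\tfrac18\min\{T\varepsilon,\sqrt{KT}\}.\tag{15}$$

To see this, let $h=\frac12\min\{\varepsilon,\sqrt{K/T}\}$. The open balls of radius $h$ around the $K$ points are disjoint. Under $f=0$, one of them, centered at $z$, is played at most $T/K$ times in expectation. The divergence to $f=(h-\rho(\cdot,z))_+$ is at most $Th^2/(2K)\le1/8$, so the total variation is at most $1/4$. Under this $f$, the ball is missed at least $T/4$ times in expectation, and each miss costs $h$.

Now let $\varepsilon=9\mathfrak R_T^{\rm rew}/T$, and let $Z$ be a maximal $\varepsilon$-separated set. Restricting to $Z$ costs at most $ST\varepsilon$. If $|Z|=1$, we are done. Otherwise (15) gives $\sqrt{|Z|T}\le8\mathfrak R_T^{\rm rew}$. Since $\rho\le2$, we have $\mathsf H(Z)\le4|Z|$, and Theorem 1 applied to $Z$ concludes. ∎

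### E.2 Proof of Proposition 2

The last column follows from (15) with $\varepsilon\asymp T^{-\alpha/(d+2\alpha)}$ and $K\asymp\varepsilon^{-d/\alpha}$. By Theorem 1, it remains to evaluate $\mathsf H_T$ for large $T$.

**Upper bounds.** Let $|Z|\le T$. By Lemma 3(1), we may add points to $Z$. Add the dyadic grids of levels $j\le L=\lceil d^{-1}\log_2T\rceil$, where level $0$ is a single point. Join each new grid point to a nearest point of the previous grid. Attach the remaining points of $Z$ as level $L+1$.

Level $j$ has $O(2^{jd})$ edges, each of $\rho$-length $O(2^{-j\alpha})$. Give them resistance $r_j=2^{j(d/2-\alpha)}$. The cost and the resistance diameter are then both $O(\sum_jr_j)$, so
$$\mathsf H_T\lesssim\Big(\sum_{j\le L+1}r_j\Big)^2 .$$
This gives the upper bound in every row except $d=2$, $\alpha=1$.

In that case, take the $k\times k$ nearest-neighbor grid with $k=\lceil\sqrt T\rceil$. Attach each remaining point of $Z$ to a nearest grid point, and use unit conductances. The cost is $O(1)$, and the planar grid has resistance diameter $O(\log k)$.

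**Lower bounds.** The first and last rows follow from Lemma 3(2). For the last, use $T$ points whose $\rho$-separation has order $T^{-\alpha/d}$.

For the middle rows, let $Z$ be the grid of spacing $1/k$ with $k^d$ points, where $k=\lfloor T^{1/d}\rfloor$. For $a\in Z$, put
$$h_a(x)=\log\max\{|x-a|,1/k\}.$$
Its oscillation on $Z$ is at least $\log(k/4)$.

Take distinct $x,y\in Z$, and let $r=|x-y|$. If $s$ is the larger of $1/k$ and the distance from $a$ to $\{x,y\}$, then $|h_a(x)-h_a(y)|\le\log(1+r/s)$. Therefore
$$\frac1{|Z|}\sum_a(h_a(x)-h_a(y))^2\lesssim\int_0^2\log^2(1+r/s)\,s^{d-1}ds\lesssim\begin{cases}r&\text{if }d=1,\\ r^2\log k&\text{if }d=2.\end{cases}$$

So for every network $c$ on $Z$, some $h_a$ has energy $O(|c|)$ when $d=1$, and $O(|c|\log k)$ when $d=2$. By the definition of resistance, $|c|\max R_c\gtrsim\log^2k$ in the first case and $|c|\max R_c\gtrsim\log k$ in the second. ∎
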